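\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,times}

\newenvironment{proof}{\noindent {\em Proof}.\ }{\hspace*{\fill}$\square$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{{\mathbb R}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\artanh}{\operatorname{artanh}}

\begin{document}

\title{Saturated Control of Active Magnetic Bearings\\ with Unknown Bias and Unknown Force Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the one degree-of-freedom switching-mode model of an active magnetic bearing (AMB), with bounded voltage, measured state and negligible coil resistance. We construct one real-analytic static feedback of arbitrarily small amplitude that is globally asymptotically stabilizing for every rotor mass and every nonnegative bias, including zero. The same feedback works for every continuous flux-to-force law that has the sign of the flux and stays away from zero at infinity. For each such law we give an explicit control-Lyapunov function. A second smooth bounded feedback needs only the sign condition, and it also makes a prescribed flux limit invariant.
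\end{abstract}

\section{Introduction\label{intro}}

An active magnetic bearing (AMB) holds a rotor in place by the attraction of opposing electromagnets. The force of each magnet is quadratic in its flux, so it is customary to add a constant \emph{bias flux}, which makes the linearized dynamics controllable. The bias dissipates power even when the rotor is at rest, and one would like to reduce or remove it. This is in conflict with the voltage limits of the amplifiers. A controller that inverts the flux-to-force law has to divide by its slope, and at the equilibrium this slope is proportional to the bias.

Tsiotras and Wilson \cite{TW} studied zero- and low-bias control for a three-dimensional model of the switching mode of operation. Low-bias designs with voltage saturation were given in \cite{TV,TA}, using Teel's nested saturations \cite{teel} and small-gain and passivity arguments. The work closest to ours is that of Mazenc, de Queiroz, Malisoff and Gao \cite{MQMG}. For a \emph{known, positive} bias and a \emph{known} force law, they obtained a globally stabilizing feedback of arbitrarily small amplitude together with an explicit global control-Lyapunov function (CLF). Their feedback inverts the force law and is singular at zero bias.

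The general theory of bounded control covers several neighboring problems. For linear chains of integrators, one can also bound the derivatives of the control \cite{LCC} or attenuate disturbances \cite{CHL}. Bounded stabilizers are known for chains with given power nonlinearities, whose linearizations are uncontrollable \cite{LQ,TT,DQLL,bebiya}, and for linear systems cascaded through a given saturation \cite{WSS}. Thus an uncontrollable linearization is not by itself a new difficulty. These designs use the form of the nonlinearity, however. Local stabilization of triangular systems with unknown coefficients is treated in \cite{ZQ}. If the input is not bounded, the classical Lur'e--Popov method \cite{khalil} handles unknown sector nonlinearities by linear feedback. Saturating such a feedback is not enough here, because no saturated linear law globally stabilizes the triple integrator \cite{SY}.

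In this paper we show that the voltage constraint can be met with no quantitative knowledge of the force law. Our contributions are as follows.
\begin{enumerate}
\item[(i)] One explicit real-analytic static feedback of arbitrarily small amplitude renders the AMB globally asymptotically stable (GAS) for all masses and all nonnegative biases. It does the same for every continuous force law that has the sign of the flux and stays away from zero at infinity. In each case we give an explicit CLF. Only the CLF depends on the force law.
\item[(ii)] A smooth modification works for \emph{every} continuous force law with the sign of the flux. It brings the flux into a prescribed interval in finite time and keeps it there.
\item[(iii)] The bounded feedback in (i) gives input-to-state stability (ISS) with respect to sufficiently small actuator and measurement errors. For the standard AMB force law it also gives integral ISS, and the undisturbed state decays exponentially at positive bias and as $O(1/t)$ at zero bias.
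\end{enumerate}
We know of no earlier bounded static feedback that has been proved to stabilize either of these classes globally. The results use the full state and, like those of \cite{MQMG}, neglect the coil resistance.

Section \ref{model} describes the model and the problem. Section \ref{sec3} constructs the feedback and the CLF for a normalized system. Section \ref{sec4} proves (i)--(iii), Section \ref{sec5} works through a choice of the constants, and Section \ref{sec6} concludes.

\section{AMB Model and Problem Statement\label{model}}

We use the model of \cite{TW,TA,MQMG}, where its derivation can be found. Let $y$ be the position of a rotor of mass $m$ between two electromagnets, each with $N$ turns and cross-sectional area $A$. Write their fluxes as $\Phi_i=\Phi_0+\phi_i$, where $\Phi_0$ is the bias, and put $\phi=\phi_1-\phi_2$. The coil voltages are $(v,0)$ when $\phi\ge0$ and $(0,-v)$ when $\phi<0$. With $x=(y,\dot y,\phi)$, $v=Nu$, and the resistance neglected, the dynamics are
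\begin{equation}
\dot x_1=x_2,\qquad \dot x_2=h(x_3),\qquad \dot x_3=u, \label{amb}
\end{equation}
where
\begin{equation}
h(x_3)=\beta_0x_3+\beta_1x_3|x_3|,\qquad
\beta_0=\frac{2\bar\Phi_0}{m\mu_0A}\ge0,\qquad \beta_1=\frac1{m\mu_0A}>0. \label{law}
\end{equation}
Here $\mu_0$ is the permeability of air, and the effective bias $\bar\Phi_0=\Phi_0+\min\{\phi_1(0),\phi_2(0)\}$ is assumed nonnegative. The voltage limit reads $|u|\le v_{\max}/N$.

The coefficient $\beta_0$ depends on the initial fluxes as well as on the hardware, and the quadratic law is an idealization. We therefore regard $h$ as an unknown member of one of the classes
\begin{align*}
\mathcal S&=\{h\in C^0(\R):\ \zeta h(\zeta)>0\ \text{ for all }\zeta\ne0\},\\
\mathcal F&=\{h\in\mathcal S:\ \textstyle\liminf_{|\zeta|\to\infty}|h(\zeta)|>0\}.
\end{align*}
All the laws (\ref{law}) belong to $\mathcal F$. A member of $\mathcal F$ need not be odd, monotone or Lipschitz. It may be arbitrarily flat at zero, and it may be bounded or grow arbitrarily fast.

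Our goal is a feedback $u(x)$ that satisfies the voltage limit, does not depend on $h$, and renders $x=0$ GAS. This means that the origin is stable and that all solutions exist for all $t\ge 0$ and converge to it. Since $h$ is only continuous, solutions need not be unique, and our statements apply to all of them. A \emph{CLF} is a $C^1$, positive definite, radially unbounded function whose derivative is negative definite under some continuous feedback. That feedback then renders the origin GAS.

\section{Preliminary Result\label{sec3}}

Throughout, $\sigma=\tanh$. We will use the elementary bounds
\begin{equation}
\tfrac34\min\{|\zeta|,1\}\le|\sigma(\zeta)|\le\min\{|\zeta|,1\},\qquad
\sigma(\tfrac14)>0.24,\qquad \sigma(\tfrac32)>0.9. \label{tanh}
\end{equation}
An odd function $\theta\in C^\infty(\R)$ is an \emph{admissible saturation} if
\[
|\theta|\le1,\quad 0\le\theta'\le1,\quad \theta'(0)=1,\quad
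\theta'>0\text{ on }[-1,1],\quad \theta(1)\ge\tfrac34 .
\]
The function $\theta=\sigma$ is admissible. There are also admissible saturations that equal $1$ on $[2,\infty)$. Finally, we set $S(\zeta)=\int_0^{|\zeta|}\min\{\ell,1\}\,d\ell$.

\begin{lemma}
\label{mainlemma}\rm
Let $f\in\mathcal F$, let $\theta$ be an admissible saturation, and consider
\begin{equation}
\dot\xi_1=\xi_2,\qquad \dot\xi_2=f(\xi_3),\qquad \dot\xi_3=\mu. \label{chain}
\end{equation}
Define
\begin{equation}
\begin{gathered}
z=\xi_1+\xi_3,\qquad p=\theta(z),\qquad \eta=\xi_2+p,\qquad s=\sigma(\xi_3),\\
\psi=\psi(\eta)=2\sigma(\eta)-\eta,\qquad r=\sigma(\psi),\qquad w=p-2\sigma(\eta).
\end{gathered}\label{vars}
\end{equation}
Then the feedback
\begin{equation}
\mu(\xi)=w-\tfrac12sr^2, \label{mu}
\end{equation}
which is independent of $f$ and satisfies $|\mu|\le7/2$, renders (\ref{chain}) GAS.

Moreover, let $B=1+\max_{|\zeta|\le1}|f(\zeta)|$. Let $\gamma:[0,1]\to[0,1]$ be continuous, nondecreasing and positive on $(0,1]$, with
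\begin{equation}
\gamma(|\sigma(\zeta)|)\le|f(\zeta)|\quad\text{for all }\zeta\in\R. \label{gamma}
\end{equation}
Define
\begin{align}
E&=\int_0^{\xi_3}f(\zeta)\,d\zeta+2\ln\cosh\eta-\eta p+\tfrac12p^2, \label{E}\\
a(s)&=\sign(s)\Big(\int_0^{|s|}\ell\gamma(\ell)\,d\ell\Big)^2, \label{a}\\
\lambda(E)&=a(\tau(E))^2,\qquad \tau(E)=\frac{E}{400B(1+E)}, \label{lambda}\\
U&=30000\,E-64\,a(s)\psi'(\eta)\,r+\lambda(E)\big(\tfrac14s^2r^2-sw\big). \label{U}
\end{align}
Then
\begin{equation}
V(\xi)=U+U^2+\lambda(\tfrac1{20})\,S\big(\max\{|z|-1,0\}\big) \label{V}
\end{equation}
is a CLF for (\ref{chain}), and its derivative under (\ref{mu}) is negative definite.
\end{lemma}

\begin{remark}\rm
A suitable $\gamma$ always exists. Since $|\sigma(\zeta)|\le|\zeta|$ and $f\in\mathcal F$, one can take $\gamma(\ell)=\min\{1,\inf_{|\zeta|\ge\ell}|f(\zeta)|\}$. The numerical constants in (\ref{lambda})--(\ref{V}) are not optimized, and they do not enter the feedback.
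\end{remark}

\begin{remark}\rm
Like a Lur'e--Popov function \cite{khalil}, $E$ contains the integral of the unknown nonlinearity. The rest of $E$ is chosen so that its partial derivative in $\xi_2$ is the \emph{bounded} function $-w$. A bounded control can then cancel the indefinite terms containing $f$. The function $E$ is not radially unbounded, and its derivative is only semidefinite. We make the derivative negative by adding auxiliary functions, following the Matrosov-type method described in \cite{MM}. The quadratic term and the integral of a saturation in (\ref{V}) are forwarding devices, as in \cite{MP,MQMG}.
\end{remark}

\begin{proof}
We write $f$ for $f(\xi_3)$, $F$ for the integral in (\ref{E}), and $q=\theta'(z)\in[0,1]$. The following quantities are nonnegative:
\[
g=sf,\qquad D=gr^2+q\psi^2,\qquad P=a(s)f,\qquad Q=(1-s^2)\mu^2 .
\]
Along the closed-loop trajectories,
\begin{equation}
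\dot z=-\psi-\tfrac12sr^2,\qquad \dot p=q\dot z,\qquad
\dot\eta=f+\dot p,\qquad \dot s=(1-s^2)\mu. \label{zdot}
\end{equation}
Since $r^2\le|r|\le|\psi|$, we have
\begin{equation}
\psi\dot z\le-\tfrac12\psi^2,\qquad |\dot z|\le\tfrac32|\psi|,\qquad
|\dot p|\le\tfrac32q|\psi|\le\tfrac32\sqrt D. \label{zb}
\end{equation}

We record some properties of $\psi$ and $a$. The function $\psi$ is odd, and it is concave on $[0,\infty)$. It satisfies $\psi'=1-2\sigma^2$, $|\psi'|\le1$ and $|\psi''|\le2$. By concavity and (\ref{tanh}),
\begin{equation}
\psi>0\ \text{ on }(0,\tfrac32],\qquad \psi>\tfrac15\ \text{ on }[\tfrac14,\tfrac32]. \label{psipos}
\end{equation}
If $|r|\le1/16$, then $|\psi|\le\frac43|r|\le1/12$. Consequently,
\begin{equation}
|r|\le\tfrac1{16}\ \Longrightarrow\
\big(|\eta|<\tfrac14\text{ and }\psi'\ge\tfrac78\big)\ \text{ or }\
\big(|\eta|>\tfrac32\text{ and }\psi'\le-0.62\big). \label{dich}
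\end{equation}
From (\ref{a}), $|a(s)|\le s^4\gamma(|s|)^2/4$ and $a'(s)=2|a(s)|^{1/2}|s|\gamma(|s|)$. Together with (\ref{gamma}), these give
\begin{equation}
a(s)^2\le P\le\tfrac14g,\qquad a'(s)^2\le4Pg,\qquad
\max\{|a(s)|,a'(s)\}\le\min\{1,|f|\}. \label{ab}
\end{equation}

\medskip\noindent\emph{Step 1: The function $E$.}
By (\ref{tanh}), $2\ln\cosh\eta\ge\frac32S(\eta)$. Also, $\eta\ell\le S(\eta)+\ell^2/2$ whenever $|\ell|\le1$. Taking $\ell=4p/5$ gives $\eta p\le\frac54S(\eta)+\frac25p^2$. Hence $H:=E-F$ satisfies
\begin{equation}
\tfrac14S(\eta)+\tfrac1{10}p^2\le H\le\tfrac32\eta^2+p^2, \label{Hb}
\end{equation}
where the upper bound uses $2\ln\cosh\eta\le\eta^2$. Thus $E$ is positive definite, and
\begin{equation}
|\psi|\le|\eta|\le S(\eta)+\tfrac12\le4E+\tfrac12. \label{psiE}
\end{equation}
Using (\ref{zdot}) and (\ref{zb}), we obtain
\begin{align}
\dot E&=f\mu+(2\sigma(\eta)-p)(f+\dot p)+(p-\eta)\dot p\nonumber\\
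&=f\,(\mu-w)+\psi\dot p\;=\;-\tfrac12gr^2+q\psi\dot z\;\le\;-\tfrac12D. \label{Edot}
\end{align}

\medskip\noindent\emph{Step 2: A negative term in $\xi_3$.}
Let $b(\eta)=\psi'(\eta)r$ and $Y_1=-a(s)b(\eta)$. Then $|b|\le|r|$ and $b'=\psi''r+(\psi')^2(1-r^2)$, so $|b'|\le2$. If $|r|\le1/16$, then (\ref{dich}) gives $b'\ge0.38\cdot\frac{255}{256}-\frac18>\frac14$. If $|r|>1/16$, then $b'\ge-2|r|\ge-32r^2$ and $64r^2>\frac14$. In both cases,
\[
b'\ge\tfrac14-96r^2 .
\]
It follows from (\ref{zb}), (\ref{ab}) and $|\mu|\le7/2$ that
\begin{align}
\dot Y_1&=-Pb'-a(s)b'\dot p-a'(s)(1-s^2)\mu b\nonumber\\
&\le-\tfrac14P+24gr^2+3\sqrt{PD}+7\sqrt{PD}\;\le\;-\tfrac18P+224D. \label{Y1dot}
\end{align}
The last step uses $10\sqrt{PD}\le P/8+200D$.

\medskip\noindent\emph{Step 3: A negative term in $\mu$.}
We first show that
\begin{equation}
\frac E{1+E}\le4Q+256r^2+52B|s|. \label{obs}
\end{equation}
We claim that $\min\{H,1\}\le2w^2+256r^2$. This is clear if $|r|>1/16$. It is also clear if $|\eta|>3/2$, since then $|w|>0.8$. In the remaining case, (\ref{dich}) gives $|\eta|<1/4$, so $|\eta|\le\frac87|\psi|\le2|r|$ and $|p|\le|w|+4|r|$. Then (\ref{Hb}) gives $H\le2w^2+38r^2$, which proves the claim. Next, (\ref{tanh}) gives $\min\{F,1\}\le2B|s|$. Finally,
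\[
w^2\le2\mu^2+\tfrac12s^2\le2Q+25s^2 .
\]
Since $E/(1+E)\le\min\{F,1\}+\min\{H,1\}$, these estimates prove (\ref{obs}).

Now let $Y_2=\frac14s^2r^2-sw$. We have $\dot w=-\psi'\dot p-2\sigma'(\eta)f$ and $|\dot r|\le|f|+|\dot p|$. Therefore
\[
\dot Y_2=-Q+\tfrac12s^2r\dot r-s\dot w\le-Q+3R,\qquad R:=|s|\,(|f|+q|\psi|).
\]
We claim that
\begin{equation}
\lambda(E)\dot Y_2\le-\tfrac12\lambda(E)Q+3D+6P. \label{Y2dot}
\end{equation}
This is trivial if $E=0$. Otherwise $\tau=\tau(E)\in(0,1/400)$, and there are three cases.
\begin{enumerate}
\item $r^2\ge\tau$. Then $\lambda\le\tau\le r^2\le|\psi|$, so $\lambda R\le gr^2+q\psi^2=D$.
\item $r^2<\tau$ and $|s|\ge\tau$. Then $|\psi|\le1$ and $\lambda\le a(s)^2$. By (\ref{ab}), $\lambda R\le a(s)^2(|f|+1)\le2P$.
\item $r^2<\tau$ and $|s|<\tau$. Then $|\psi|\le1$ and $|\xi_3|\le1$, so $R\le B\tau$. By (\ref{obs}), $400B\tau\le4Q+308B\tau$. Hence $Q\ge23B\tau$ and $3R\le Q/2$.
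\end{enumerate}
Each case gives (\ref{Y2dot}).

\medskip\noindent\emph{Step 4: The function $U$.}
By definition, $U=30000E+64Y_1+\lambda(E)Y_2$. We have $|Y_2|\le4$, $\lambda(0)=0$ and $0\le\lambda'\le1/200$. Thus $|\lambda'(E)Y_2|\le1$ and $|\lambda(E)Y_2|\le E$. Also, by (\ref{gamma}),
\[
|Y_1|\le|a(s)|\le\int_0^{|s|}\gamma(\ell)\,d\ell
=\int_0^{|\xi_3|}\gamma(\sigma(\zeta))\sigma'(\zeta)\,d\zeta\le F\le E .
\]
It follows that
\begin{equation}
29935\,E\le U\le30065\,E. \label{UE}
\end{equation}
Combining (\ref{Edot}), (\ref{Y1dot}) and (\ref{Y2dot}) gives
\begin{align}
\dot U&\le-\tfrac{29999}2D+(-8P+14336D)+\big(-\tfrac12\lambda(E)Q+3D+6P\big)\nonumber\\
&\le-\Sigma,\qquad\text{where }\ \Sigma:=D+P+\tfrac12\lambda(E)Q. \label{Udot}
\end{align}

\medskip\noindent\emph{Step 5: The function $V$.}
Put $L(z)=S(\max\{|z|-1,0\})$ and $\lambda_0=\lambda(1/20)>0$. The function $L$ is $C^1$ with $|L'|\le1$. Its derivative vanishes on $[-1,1]$ and has the sign of $z$ elsewhere. Hence $V=U+U^2+\lambda_0L$ is $C^1$ and positive definite. A bound on $V$ bounds $F$, $S(\eta)$ and $L(z)$. Since $f\in\mathcal F$, it therefore bounds $\xi_3$, $\eta$ and $z$. So $V$ is radially unbounded.

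Suppose that $\dot L=L'(z)\dot z$ is positive at some point. Then $|z|>1$, and $z\psi<0$ by (\ref{zb}). Take $z>1$; the other case is identical up to signs. Then $p\ge3/4$, and (\ref{psipos}) shows that $\eta<0$ or $\eta>3/2$. Either way, $|w|\ge3/4$. Moreover, $E\ge p^2/10>1/20$, so $\lambda(E)\ge\lambda_0$. If $|s|\le1/2$, then $|\mu|\ge1/2$ and $Q\ge3/16$. If $|s|>1/2$, then $P\ge a(s)^2\ge\lambda_0$. Thus $\Sigma\ge\lambda_0/11$. On the other hand, (\ref{zb}), (\ref{psiE}) and (\ref{UE}) give
\[
\dot L\le6E+\tfrac34\le21E\le U/11 .
\]
We conclude that $\lambda_0\dot L\le U\Sigma$ wherever $\dot L>0$. Since $\dot V=(1+2U)\dot U+\lambda_0\dot L$, it follows that everywhere
\begin{equation}
\dot V\le-W,\qquad W:=(1+U)\Sigma+\lambda_0\max\{-\dot L,0\}. \label{Vdot}
\end{equation}

It remains to check that the continuous function $W$ is positive definite. Suppose that $W(\xi)=0$ and $\xi\ne0$. Then $\lambda(E)>0$, so $D=P=Q=0$. This gives $\xi_3=0$, $w=0$ and $q\psi=0$. From $2\sigma(\eta)=p$ we see that $|\eta|<3/2$ and that $\eta$ has the sign of $z$. If $z=0$, then $\xi=0$, which is excluded. Hence $z\psi>0$ by (\ref{psipos}). This forces $q=0$, so $|z|>1$ and $\dot L<0$, contradicting $W=0$.
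\end{proof}

\section{Main Result\label{sec4}}

Choose a length $c_1>0$, a flux $c_2>0$ and a frequency $\omega>0$, and set
\begin{equation}
\xi(x)=\Big(\frac{x_1}{c_1},\ \frac{x_2}{c_1\omega},\ \frac{x_3}{c_2}\Big),\qquad
f_h(\zeta)=\frac{h(c_2\zeta)}{c_1\omega^2}. \label{scale}
\end{equation}

\begin{theorem}
\label{mainthm}\rm
Let $c_1,c_2,\omega>0$ be arbitrary, and let $\mu$ be given by (\ref{mu}) with any admissible saturation $\theta$. The feedback
\begin{equation}
u(x)=c_2\omega\,\mu(\xi(x)) \label{u}
\end{equation}
is smooth and globally Lipschitz, and it is real analytic if $\theta=\tanh$. It satisfies $|u|\le\frac72c_2\omega$, so its amplitude can be made arbitrarily small. It renders (\ref{amb}) GAS for every $h\in\mathcal F$, and in particular for the law (\ref{law}) with any $\beta_0\ge0$ and $\beta_1>0$. If $V$ is given by (\ref{V}) with $f=f_h$, then $V(\xi(x))$ is a CLF for (\ref{amb}) whose derivative under (\ref{u}) is negative definite.
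\end{theorem}

\begin{proof}
In the variables (\ref{scale}) and the time $\omega t$, the closed-loop system is (\ref{chain}), (\ref{mu}) with $f=f_h\in\mathcal F$. Hence Lemma \ref{mainlemma} applies. The regularity statements follow from (\ref{vars}) and (\ref{mu}), since $\theta'$, $\sigma'$, $\psi'$, $r$ and $s$ are bounded.
\end{proof}

\begin{remark}\rm
The voltage limit holds as soon as
\begin{equation}
c_2\omega\le\frac{2v_{\max}}{7N}. \label{cond}
\end{equation}
This condition involves neither the mass nor the bias. By comparison, the feedback of \cite{MQMG} is a function of $(x_1,x_2,h(x_3))$ divided by $\beta_0+2\beta_1|x_3|$. The sum of its two gains is limited to $\beta_0v_{\max}/N$, and its stability proof uses the exact values of $\beta_0>0$ and $\beta_1$.
\end{remark}

We next remove the condition on $h$ at infinity. We do so by confining the flux, which is also desirable because the magnetic material saturates. Let $\theta$ be an admissible saturation equal to $1$ on $[2,\infty)$. Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,2]$, and equal to $1$ on $[3,\infty)$. Let $\rho$ be smooth, with $\rho(\zeta)=1-\zeta^2$ for $|\zeta|\le1$, $|\rho(\zeta)|\le1/8$ for $|\zeta|\ge1$, and $\rho(\zeta)=0$ for $|\zeta|\ge2$. Define
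\begin{align*}
\hat p&=\begin{cases}\theta(\xi_1+\artanh\xi_3),&|\xi_3|<1,\\ \sign(\xi_3),&|\xi_3|\ge1,\end{cases}\\
\hat\mu(\xi)&=\hat p-2\sigma(\xi_2+\hat p)-\tfrac12\xi_3\,\sigma^2\big(\psi(\xi_2+\hat p)\big),\\
\Delta(\xi)&=\sign(\xi_3)\,\chi(3\xi_3^2)\,\chi(\xi_1\xi_3).
\end{align*}

\begin{theorem}
\label{fluxthm}\rm
For any $c_1,c_2,\omega>0$, the feedback
\begin{equation}
\hat u(x)=c_2\omega\,\big[\rho(\xi_3)\hat\mu(\xi)-\Delta(\xi)\big],\qquad \xi=\xi(x), \label{uhat}
\end{equation}
is smooth, satisfies $|\hat u|\le\frac92c_2\omega$, and renders (\ref{amb}) GAS for every $h\in\mathcal S$. The strip $\{|x_3|<c_2\}$ is forward invariant, and every solution enters it in finite time.
\end{theorem}

\begin{proof}
The function $\hat p$ is constant near each point with $|\xi_3|=1$, and $\Delta$ vanishes near $\xi_3=0$. Hence $\hat u$ is smooth. We have $|\rho\hat\mu|\le7/2$ for $|\xi_3|<1$ and $|\rho\hat\mu|\le1/2$ for $|\xi_3|\ge1$, which gives the amplitude bound. Since $\hat u$ is bounded, integrating (\ref{amb}) from the last equation to the first shows that solutions exist for all $t\ge0$. We now work in the variables (\ref{scale}) and the time $\omega t$.

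On the strip $|\xi_3|<1$, put $\Xi=\artanh\xi_3$ and $f=f_h\circ\sigma$. Then $f\in\mathcal F$, because $f_h(\pm1)\ne0$. The closed-loop system becomes
\[
\dot\xi_1=\xi_2,\qquad \dot\xi_2=f(\Xi),\qquad
\dot\Xi=\mu(\xi_1,\xi_2,\Xi)-\frac{\Delta}{1-\xi_3^2}.
\]
Let $V(\xi_1,\xi_2,\Xi)$ be the function from Lemma \ref{mainlemma} for this $f$. We use the notation of that lemma, so that now $s=\xi_3$ and $z=\xi_1+\Xi$.

Where $\Delta\ne0$, we have $|s|>1/2$ and $|z|>2$, and $\Delta$, $\Xi$ and $z$ have the same sign. In particular $q=0$ there, so
\[
\frac{\partial U}{\partial\Xi}=\big(30000+\lambda'(E)Y_2\big)f-(1-s^2)\big(64a'(s)b+\lambda(E)\mu\big).
\]
By (\ref{ab}), $a'(s)\le|f|$ and $\lambda(E)\le a(s)^2\le|f|$ at these points. Thus $\partial U/\partial\Xi$ has the sign of $\Xi$, and so does $L'(z)$. Therefore $\Delta\,\partial V/\partial\Xi\ge0$ throughout the strip, and (\ref{Vdot}) remains valid. In the original variables, the sublevel sets of $V$ are compact subsets of the open strip. Hence the strip is forward invariant, the origin is stable, and all solutions in the strip converge to it.

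Suppose that some solution never enters the strip. By continuity, either $\xi_3(t)\ge1$ for all $t$ or $\xi_3(t)\le-1$ for all $t$. We treat the first case; the second is analogous. Since $\dot\xi_3\le0$ when $\xi_3\ge2$, the function $\xi_3(t)$ stays in $[1,\max\{2,\xi_3(0)\}]$. On this interval $f_h$ has a positive minimum, so $\xi_2$ and $\xi_1$ tend to $+\infty$. Eventually $\Delta=1$, and then $\dot\xi_3\le-1/2$. This contradicts $\xi_3\ge1$.
\end{proof}

The Lyapunov function in this proof is defined only on the strip, so Theorem \ref{fluxthm} does not provide an explicit global CLF. We now return to the feedback (\ref{u}) and study its robustness and its rate of convergence.

\begin{proposition}
\label{prop}\rm
Let $u$ be given by (\ref{u}). Consider (\ref{amb}) with $\dot x_3=u(x+e)+d$, where the errors $d$ and $e$ are measurable and locally essentially bounded.
\begin{enumerate}
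\item[(a)] For each $h\in\mathcal F$ there is an $\varepsilon_h>0$ such that the system is ISS with respect to inputs satisfying $\|d\|_\infty+\|e\|_\infty\le\varepsilon_h$.
\item[(b)] If $h$ is given by (\ref{law}), then the system is also integral ISS with respect to $(d,e)$, with no restriction on their size.
\item[(c)] Let $h$ be given by (\ref{law}), and let $d=0$ and $e=0$. If $\beta_0>0$, then the origin is locally exponentially stable. If $\beta_0=0$, then every solution satisfies $|x(t)|=O(1/t)$. In both cases, $\int_0^\infty x_3^2\,dt<\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use the normalized variables, with $f=f_h$. The letters $C$ and $c$ denote positive constants that may depend on $f$ and $\theta$. Since $\mu$ is globally Lipschitz, the errors enter as $\dot\xi_3=\mu(\xi)+\delta$, where $|\delta|$ is at most a constant multiple of $|d|+|e|$. Thus
\[
\dot V\le-W+|\delta|\,|\partial V/\partial\xi_3|,
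\]
where $W$ is the function of $\xi$ defined in (\ref{Vdot}) from the undisturbed dynamics. We have $\partial E/\partial\xi_3=f+q\psi$. The functions $\lambda$, $\lambda'$, $L'$ and $Y_2$ are bounded, as are the gradients of $Y_1$ and $Y_2$. Hence
\begin{equation}
|\partial V/\partial\xi_3|\le C(1+U)(1+|f|+q|\psi|). \label{grad}
\end{equation}

(a) Put $\Omega=W/(1+U)\ge\Sigma$. Since $q|\psi|\le1+D$ and $|f|\le B+P/a(3/4)$, (\ref{grad}) gives $|\partial V/\partial\xi_3|\le C_0(1+U)(1+\Omega)$ for some $C_0>0$.

We claim that $\liminf_{|\xi|\to\infty}\Omega>0$. Otherwise, take a sequence with $|\xi|\to\infty$ and $\Omega\to0$. Then $P\to0$, so $\xi_3\to0$ and $\max\{|z|,|\eta|\}\to\infty$. By (\ref{Hb}), eventually $E\ge1/20$. Hence $Q\to0$ and $w\to0$. It follows that eventually $|\eta|\le3/2$, so $U$ is bounded and $|z|\to\infty$. Then $|p|\ge3/4$, and $w\to0$ gives $\sign(z)\eta\ge1/4$ eventually. By (\ref{zb}) and (\ref{psipos}), the last term of $W$ is then at least $\lambda_0/10$. This contradicts $\Omega\to0$ and proves the claim.

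Since $\Omega$ is also continuous and positive definite, there is a class $\mathcal K$ function $\alpha$ with $\alpha(|\xi|)\le\Omega/(2C_0(1+\Omega))$. Therefore
\[
|\delta|\le\alpha(|\xi|)\quad\Longrightarrow\quad\dot V\le-W/2 .
\]
The standard comparison argument \cite[Sections 4.8--4.9]{khalil} now yields an ISS estimate for $\|\delta\|_\infty\le\alpha(1)$.

(b) For the law (\ref{law}), $|f|\le C(1+F)$. By (\ref{psiE}), (\ref{UE}) and (\ref{grad}), $|\partial V/\partial\xi_3|\le C(1+V)$. Hence
\[
\frac{d}{dt}\ln(1+V)\le-\frac W{1+V}+C|\delta| .
\]
A dissipation inequality of this form, with a positive definite decay rate and a $C^1$, positive definite, radially unbounded storage function, implies integral ISS \cite{ASW}.

(c) The linear part of $\mu$ is $-\xi_1-2\xi_2-\xi_3$. If $k=f'(0)>0$, the linearized system has characteristic polynomial $X^3+X^2+2kX+k$. This is Hurwitz because $2k>k>0$.

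Now let $f(\zeta)=k\zeta|\zeta|$ with $k>0$. Near the origin, (\ref{Hb}) and $\xi_2=\eta-p$ show that $E$ is comparable to $|\xi_3|^3+\eta^2+\xi_2^2$. Moreover,
\[
\dot E\le-c\eta^2,\qquad \dot\eta=f+O(|\eta|),\qquad \dot\xi_3=-\xi_2+O(|\eta|).
\]
Let $J_1=-\eta f(\xi_3)$ and $J_2=\xi_3\xi_2|\xi_2|^{2/3}$. Both are $C^1$ and $O(E^{7/6})$. By Young's inequality, near the origin,
\begin{align*}
\dot J_1&\le-\tfrac12k^2\xi_3^4+C\eta^2+\xi_2^2\xi_3^2,\\
\dot J_2&\le-|\xi_2|^{8/3}+C|\eta||\xi_2|^{5/3}+\tfrac53k|\xi_3|^3|\xi_2|^{2/3}
\le-\tfrac12|\xi_2|^{8/3}+C\eta^2+C\xi_3^4 .
\end{align*}
Also $\xi_2^2\xi_3^2\le|\xi_2|^{2/3}(|\xi_2|^{8/3}+\xi_3^4)$. Put $J=k_2E+k_1J_1+J_2$. Choose first $k_1$ large, then $k_2$ large, and then a small neighborhood of the origin. There $J$ is comparable to $E$, and
\[
\dot J\le-c\big(\eta^2+\xi_3^4+|\xi_2|^{8/3}\big)\le-c'J^{4/3}
\]
for some $c'>0$. By Theorem \ref{mainthm}, every solution eventually stays in this neighborhood, so $E=O(t^{-3})$. Hence $\xi_3=O(1/t)$, while $\xi_2$ and $z$ are $O(t^{-3/2})$. Finally, $\xi_1=z-\xi_3=O(1/t)$.
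\end{proof}

\begin{remark}\rm
It is observed in \cite{MQMG} that no bounded feedback can give ISS for all $d$, and ISS is obtained there by adding a gradient term that need not respect the voltage limit. A size restriction in (a) is therefore unavoidable. For the law (\ref{law}), parts (a) and (b) say that the bounded feedback itself gives strong integral ISS in the sense of \cite{CAI}, even at zero bias. The threshold $\varepsilon_h$ and the constants in (c) depend on the plant, and we do not claim that they are uniform.
\end{remark}

\section{Numerical Example\label{sec5}}

We illustrate the choice of constants by direct calculation; no simulation is involved. Suppose that $v_{\max}=10$ V and $N=300$. Take $\theta=\tanh$, $c_1=0.2$ mm, $c_2=50$ $\mu$Wb and $\omega=180$ s$^{-1}$, which satisfy (\ref{cond}). The control voltage is then $v=2.7\,\mu(\xi(x))$ volts, so $|v|\le9.45$ V. By Theorem \ref{mainthm}, this law stabilizes the model for every rotor mass, every pole area and every $\bar\Phi_0\ge0$.

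For a particular bearing, $f_h(\zeta)=b_0\zeta+b_1\zeta|\zeta|$, where $b_0=\beta_0c_2/(c_1\omega^2)$ and $b_1=\beta_1c_2^2/(c_1\omega^2)$. With $\kappa=\min\{1,b_0+b_1\}$, the function $\gamma(\ell)=\kappa\ell^2$ satisfies (\ref{gamma}). The CLF (\ref{V}) is then in closed form, with $B=1+b_0+b_1$ and
\[
F=\frac{b_0}2\xi_3^2+\frac{b_1}3|\xi_3|^3,\qquad
a(s)=\frac{\kappa^2}{16}s^7|s|,\qquad
\lambda(E)=\frac{\kappa^4}{256}\,\tau(E)^{16}.
\]
None of these expressions is singular at $b_0=0$.

If a flux limit is also required, one can use (\ref{uhat}) with the same $c_1$ and $c_2$ and with $\omega=140$ s$^{-1}$. Again $|v|\le9.45$ V. In addition, $|\phi|<50$ $\mu$Wb after a finite time, and for all time if this holds initially.

\section{Conclusion\label{sec6}}

For the switching-mode AMB model, global stabilization under voltage saturation requires neither a positive bias nor the values of the mechanical and force parameters. A single smooth static state feedback suffices for all continuous force laws that have the sign of the flux. When the force stays away from zero at infinity, the feedback can be taken real analytic, and it comes with an explicit global CLF and with robustness to small errors. Coil resistance, flexible modes and output feedback are not covered by this analysis.

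\end{document}
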